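# CAN WEIGHT AVERAGING AMPLIFY PRIVACY IN NON-CONVEX LEARNING?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic weight averaging applied to differentially private SGD (DP-SWA) is usually treated as post-processing, and is therefore charged the privacy cost of the whole trajectory. We prove that the average can be far more private. For arbitrary non-convex losses, sufficiently long and noisy runs with weight decay act as a Gaussian mechanism whose sensitivity is that of the *Gaussian-smoothed* gradient, rather than the clipping norm. The bound is non-asymptotic and dimension-free, and holds for every cycle length and batch order. We derive three consequences. First, DP-SWA can beat the last iterate of DP-SGD by an unbounded factor, even if the latter uses its best schedule and exact privacy accounting. Second, on order-$k$ tensor PCA with odd $k\ge5$ and a constant budget, it needs $\tilde O(\sqrt d)$ records where every post-processing analysis of full-batch DP-SGD needs $\Omega(d^{(k-1)/4})$. Third, with restarts it learns single-index models of information exponent $k$ from $\tilde O(d^{k/2}+d^{(k+2)/4}/\epsilon)$ examples. For even $k$ and small $\epsilon$, this is nearly optimal among all gradient perturbation algorithms.

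## 1 INTRODUCTION

Averaging the iterates of DP-SGD (Abadi et al., 2016) often improves test accuracy (De et al., 2022; Shejwalkar et al., 2022). Indri et al. (2023) study this effect for stochastic weight averaging (Izmailov et al., 2018). They bound the error for quadratic objectives and observe wider, more accurate solutions for neural networks. They leave the theory of non-convex objectives and of the cycle length open. All of these private analyses certify the average by post-processing, as if every iterate had been published.

Hiding the iterates is known to help the *last* iterate on convex losses (Feldman et al., 2018; Altschuler & Talwar, 2022). Beyond that setting the evidence is discouraging. The average can be less private than the last iterate (Feldman et al., 2020), and on some non-convex losses hiding the iterates gains nothing (Annamalai, 2024). Ye & Shokri (2022), working with convex losses, ask which of the two outputs offers the better trade-off between privacy and accuracy.

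We show that averaging has its own privacy amplification effect, which requires neither convexity nor smoothness. The noise moves the iterates around, a record's gradients at these different points partly cancel, and the average reveals essentially only what remains. Specifically, we (i) prove a general privacy bound for DP-SWA in terms of the smoothed gradient; (ii) separate DP-SWA from the last iterate under exact accounting; and (iii) obtain polynomial savings in private sample complexity for two standard non-convex models, together with lower bounds. The results concern runs in which the noise dominates each single iterate. They do not certify the hyperparameters typical of deep learning.

## 2 PRELIMINARIES

This section fixes the privacy notions and the algorithm. Norms of vectors are Euclidean. The letter $K$ denotes a universal constant and $K_k$ a constant depending only on $k$. Both may change from line to line.

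**Differential privacy** Datasets $D=(z_1,\dots,z_n)$ and $D'$ are adjacent if they differ in one record. Write $X\approx_{\epsilon,\delta}Y$ if $\mathbb P[X\in S]\le e^\epsilon\,\mathbb P[Y\in S]+\delta$ for all events $S$, and likewise with $X$ and $Y$ exchanged. An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathcal M(D)\approx_{\epsilon,\delta}\mathcal M(D')$ for all adjacent datasets. Two Gaussians with covariance $\tau^2I$ whose means are at distance at most $\mu\tau$ satisfy this relation with

$$\epsilon=\epsilon_\mu:=\mu^2/2+\mu\sqrt{2\log(1/\delta)}.\tag{1}$$

**Gradient perturbation** A *gradient perturbation algorithm* works in rounds. In round $t$ it uses earlier answers to choose a vector-valued function $q_t$ with $\|q_t\|\le C_t$, and receives $\frac1n\sum_iq_t(z_i)+\mathcal N(0,\sigma_t^2I)$. The ratios $C_t/\sigma_t$ are fixed in advance, and the output is any function of the answers. Composition gives it the guarantee of a Gaussian mechanism (Dong et al., 2022) with

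$$\mu_{\rm comp}^2=\frac4{n^2}\sum_t\frac{C_t^2}{\sigma_t^2}.$$

Full-batch DP-SGD followed by arbitrary post-processing is the case $q_t=\mathrm{clip}_{C_t}\nabla\ell(\theta_t,\cdot)$.

**DP-SWA** Algorithm 1 is the method of Indri et al. (2023) with weight decay towards an anchor $w$ and a Gaussian initialization. We write $g(\theta,z)=\mathrm{clip}_C\nabla\ell(\theta,z)$. Our privacy analysis uses only that $g$ is measurable and $\|g\|\le C$.

> **Algorithm 1** DP-SWA with weight decay
>
> **Input:** anchor $w$, iterations $T\ge2$, learning rate $\alpha$, weight decay $\lambda\in(0,1/\alpha]$, clipping norm $C$, noise scale $\sigma$, batches $B_1,\dots,B_T$, averaging weights $v_1,\dots,v_T$
>
> 1. Set $a=1-\alpha\lambda$ and $r=\alpha\sigma/\sqrt{1-a^2}$. Draw $\theta_0\sim\mathcal N(w,r^2I)$.
> 2. For $t=1,\dots,T$, set $g_t=|B_t|^{-1}\sum_{i\in B_t}g(\cdot,z_i)$, draw $\xi_t\sim\mathcal N(0,I)$, and update $\theta_t=\theta_{t-1}-\alpha\big(g_t(\theta_{t-1})+\lambda(\theta_{t-1}-w)+\sigma\xi_t\big)$.
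> 3. Return only $\bar\theta=\sum_tv_t\theta_t$.

The batches are fixed and may be public. We set $p_{t,i}=\mathbf 1\{i\in B_t\}/|B_t|$. The averaging weights are non-negative, sum to one, and satisfy $v_T\ge1/T$. SWA with a *cycle length* $c$ dividing $T$ has $v_t=c/T$ at multiples of $c$ and $v_t=0$ elsewhere. Warm-up phases and exponential weights are also covered.

## 3 PRIVACY FOR NON-CONVEX OBJECTIVE FUNCTIONS

We first give (i) a bound for finite runs and then describe (ii) the limit of long runs.

**Finite runs** Without the gradients, every iterate has law $\gamma=\mathcal N(w,r^2I)$. Define the smoothed gradient, a bound $G>0$ on it, and a drift-to-noise ratio by

$$\bar g(z)=\mathbb E_{\theta\sim\gamma}\,g(\theta,z),\qquad \sup_z\|\bar g(z)\|\le G,\qquad \nu=\frac C{\lambda r}.$$

One can always take $G=C$, but $G$ may be much smaller. When clipping is inactive, $\bar g(z)$ is the gradient at $w$ of the loss averaged over random perturbations of the weights. Indri et al. (2023) use averages of this kind to measure wideness.

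The influence of step $t$ on the output, and the variance of the output without gradients, are

$$u_t=\sum_{j=t}^Tv_ja^{j-t}\quad(1\le t\le T),\qquad \tau^2=a^2u_1^2r^2+\alpha^2\sigma^2\|u\|_2^2 .$$

**Theorem 1** *There is a universal constant $K$ with the following property. Let $0<\delta\le1/2$ and suppose that $\epsilon_0:=K\nu\log^3(T/\delta)\le1$. Then:*

*(a) On every dataset, $\bar\theta\approx_{\epsilon_0,\delta}\mathcal N(\mathbb E\bar\theta,\tau^2I)$.*

*(b) On adjacent datasets, the means $\mathbb E\bar\theta$ differ by at most $\mu\tau$, where*

$$\mu=\frac{2\alpha}{\tau}\max_i\sum_{t=1}^Tp_{t,i}\big(Gu_t+12\nu C\|u\|_\infty\big).$$

*In particular, Algorithm 1 is $(\epsilon_\mu+2\epsilon_0,\;7e^{\epsilon_\mu}\delta)$-DP.*

The proof is in Appendix A.2. For comparison with composition, take $c=1$, $\alpha\lambda T>2$, and complete epochs with batch size $b$. Then $u_t=(1-a^{T-t+1})/(\alpha\lambda T)$ and $\sum_tp_{t,i}=T/n$, so

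$$\mu\le\frac{2(G+12\nu C)\sqrt T}{n\sigma}\Big(1-\frac2{\alpha\lambda T}\Big)^{-1/2}.$$

Composition over the same batches gives $\frac{2C\sqrt T}{n\sigma}\sqrt{n/b}$. Averaging therefore replaces $C$ by $G+12\nu C$. It also removes the factor $\sqrt{n/b}$, which ordinarily requires secret random batches.

Existing hidden-state bounds for non-convex losses (Kong & Ribero, 2024; Chien & Li, 2025) concern the last iterate and charge each step for its gradient norm. Theorem 1 also applies to the last iterate, but is of no use there: the gradients move a single iterate by at most $C/\lambda=\nu r$, well below its noise. Averaging preserves this displacement while shrinking the noise. The condition on $\nu$ also explains why the negative result of Annamalai (2024) does not apply, since a weak drift cannot store the history of the run in the weights.

**Long runs** We now fix the privacy budget and the size of the weights, and let $T$ grow. Consider full batches, and write $\bar g_D=\frac1n\sum_i\bar g(z_i)$.

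**Corollary 1** *Fix $w$, $r>0$, $a\in[0,1)$, a cycle length $c$, $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$. Let $s=KG\sqrt{\log(1/\delta)}/(n\epsilon)$. Suppose that $T$ is a multiple of $c$ exceeding a fixed polynomial in $n$, $C/G$, $c/(1-a)$, $1/\epsilon$ and $\log(1/\delta)$. Then $\alpha,\lambda,\sigma$ can be chosen, with the given $r$ and $a$, so that DP-SWA is $(\epsilon,\delta)$-DP and*

$$\hat g:=\frac{w-\bar\theta}{\alpha\|u\|_1}=\bar g_D+sZ+e,\qquad Z\sim\mathcal N(0,I),\quad \mathbb E\|e\|^2\le s^2 .$$

*As $T\to\infty$, the law of $\hat g$ converges in total variation to $\mathcal N(\bar g_D,s^2I)$.*

The proof is in Appendix A.3. The limit shows that the smoothed gradient determines the privacy of long runs exactly. It is also independent of the cycle length, whereas the error bound of Indri et al. (2023) grows linearly with $c$.

Two earlier ideas are close to this result. Wang et al. (2021) smooth the loss explicitly before privatizing its gradient. Wei et al. (2026) show, without privacy, that averaged Langevin dynamics emulates smoothing in tensor PCA and single-index models. The new point is that the average of unsmoothed noisy iterates also inherits the *sensitivity* of the smoothed loss, on every dataset.

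## 4 CASE STUDIES

We apply Corollary 1 to three problems. Throughout, $\epsilon\le1$ and $\delta\le1/2$. Proofs are in Appendix B.

**Quadratic objective functions** Our first example has a quadratic population objective and non-convex individual losses. Records are pairs $(x,y)\in\{\pm1\}\times\{-1,0,1\}$, where $y=0$ marks a blank record. For $\theta\in\mathbb R^2$ and $B\ge1$, let

$$\ell(\theta,(x,y))=-y\big(\theta^{(1)}x+B|\theta^{(2)}|\big),$$

with the derivative of $|\cdot|$ at zero taken to be one. In the population, $x$ is uniform and $y=\theta^{*(1)}x$, where $\theta^*=(\pm1,0)$. The expected loss plus $\|\theta\|^2/2$ equals $\|\theta-\theta^*\|^2/2$ up to a constant.

A *schedule* for DP-SGD consists of a horizon, a centered isotropic Gaussian or zero initialization, and arbitrary non-negative sequences $\alpha_t,\lambda_t,\sigma_t,C_t$ with $\alpha_t\lambda_t\le1$. The anchor is zero. The batches may be drawn secretly by any data-independent rule.

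**Theorem 2** *For every $B$, there is an $(\epsilon,\delta)$-DP run of DP-SWA with*

$$\mathbb E\|\bar\theta-\theta^*\|^2\le\frac{K\log(1/\delta)}{n^2\epsilon^2}.$$

*Every schedule whose last iterate is $(1,\frac1{4n})$-DP has*

$$\mathbb E\|\theta_T-\theta^*\|^2\ge\frac12\min\Big\{1,\frac{B^2}{2n^2\log(22n)}\Big\}.$$

The lower bound assumes privacy of $\theta_T$ alone, so no improved accountant can avoid it. The ratio of the two sample complexities is unbounded as $B$ grows. For non-convex losses, the comparison proposed by Ye & Shokri (2022) can thus favor the average by an arbitrary factor.

**Tensor PCA** Each record is a tensor $z=\beta(\theta^*)^{\otimes k}+W$, where $\theta^*$ is uniform on the unit sphere of $\mathbb R^d$ and $W$ has independent standard Gaussian entries (Montanari & Richard, 2014). A record carries as much information as $\beta^2$ observations of unit strength, so large $\beta$ models user-level privacy. The loss is $\ell(\theta,z)=-\langle z,\theta^{\otimes k}\rangle/k$.

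Let $k\ge3$ be odd and $\beta_0=d^{(k+1)/4}$. Let $\mathrm{Tr}\,z\in\mathbb R^d$ be the symmetrization of $z$ contracted with $(k-1)/2$ identity matrices. We replace a record by zero unless $\|z\|_F\le3d^{k/2}$ and $\|\mathrm{Tr}\,z\|\le3\beta_0$.

**Theorem 3** *Let $1\le\beta\le\beta_0$ and $d\ge K_k$.*

*(a) One $(\epsilon,\delta)$-DP run of DP-SWA, of polynomial length and with anchor zero, achieves $\langle\bar\theta/\|\bar\theta\|,\theta^*\rangle\ge0.9$ with probability at least $0.9$ whenever*

$$n\ge K_k\Big(\frac{\beta_0^2}{\beta^2}+\frac{\beta_0}{\beta}\cdot\frac{\sqrt{d\log(1/\delta)}}{\epsilon}\Big).$$

*(b) Consider a gradient perturbation algorithm with $q_t=\mathrm{clip}_{C_t}\nabla\ell(\theta_t,\cdot)$, adaptively chosen $\theta_t$ and $C_t$, and $\mu_{\rm comp}\le1$. If it returns a unit vector with $|\langle\hat\theta,\theta^*\rangle|\ge1/2$ with probability at least $1/2$, then*

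$$n\ge\frac{d^{k/2}}{K_k\,\beta\,\mu_{\rm comp}}.$$

For $\beta=\beta_0$ and a constant budget, the bounds are $\tilde O(\sqrt d)$ and $\Omega(d^{(k-1)/4})$. The gap is polynomial for every odd $k\ge5$, and its exponent grows with $k$. Part (b) allows momentum, adaptive learning rates and clipping, and any aggregation of checkpoints.

**Single-index models** Let $x\sim\mathcal N(0,I_d)$ and $y\in\{\pm1\}$ with $\mathbb E[y\mid x]=f(\langle\theta^*,x\rangle)$, where $\theta^*$ is again a uniform unit vector. Let $\mathrm{He}_j$ be the monic Hermite polynomials and $f_j=\mathbb E[f(Z)\mathrm{He}_j(Z)]$ for a standard Gaussian $Z$. We assume $f_0=\dots=f_{k-1}=0\ne f_k$, so that $k\ge2$ is the information exponent (Ben Arous et al., 2021).

We train one neuron with loss $-y\,\mathrm{He}_k(\langle\theta,x\rangle)/k$. DP-SWA is restarted $O(\log d)$ times on disjoint data, and each average determines the next anchor, in the manner of Chaudhari et al. (2017). Appendix B.3 gives the details. Tildes hide constants depending on $k$ and $f_k$, and powers of $\log(nd/\delta)$.

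**Theorem 4** *(a) Restarted DP-SWA is $(\epsilon,\delta)$-DP and runs in polynomial time. Once*

$$n\ge\tilde\Omega\big(d^{k/2}+d^{(k+2)/4}/\epsilon\big),$$

*it returns, with probability at least $0.9$, a unit vector with*

$$\min_\pm\|\hat\theta\pm\theta^*\|\le\tilde O\Big(\sqrt{d/n}+\frac d{n\epsilon}\Big).$$

*(b) Let $d\ge K_k$. Any gradient perturbation algorithm, with arbitrary queries, that returns a unit vector with $|\langle\hat\theta,\theta^*\rangle|\ge1/2$ with probability at least $1/2$ needs*

$$n\ge\frac1{K_k}\min\Big\{\frac1{\mu_{\rm comp}^2},\ \frac{d^{\lceil(k+1)/2\rceil/2}}{\mu_{\rm comp}}\Big\}.$$

The term $d^{k/2}$ is the non-private rate obtained by smoothing (Damian et al., 2023), and is the threshold for statistical query and low-degree algorithms (Damian et al., 2024). Privacy therefore costs only logarithmic factors down to $\epsilon=d^{-(k-2)/4}$. Privately aggregating such a learner over disjoint blocks would instead multiply $d^{k/2}$ by a factor of order at least $1/\epsilon$. We know of no earlier private bound as small as (a). Explicit smoothing would also attain it, by the same proof.

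Part (b) covers every architecture and loss. For small budgets it matches the privacy term when $k$ is even, and leaves a gap of $d^{1/4}$ when $k$ is odd.

## 5 CONCLUSION

We (i) showed that a long, noisy run of DP-SWA pays only for smoothed gradients, (ii) separated it from the last iterate under exact accounting, and (iii) obtained polynomial savings for tensor PCA and single-index models. Weight averaging can thus improve private learning by **reducing the privacy cost itself**.

The main limitation is that $\nu$ must be small, which forces polynomially long runs. It is open whether structure such as network width permits similar amplification at larger $\nu$. It is also open whether Theorem 4(b) can be made tight for odd $k$, and whether its first term can be removed.

## REFERENCES

M. Abadi et al. Deep learning with differential privacy. *CCS*, 2016.

J. Altschuler and K. Talwar. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. *NeurIPS*, 2022.

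A. Anandkumar, Y. Deng, R. Ge, and H. Mobahi. Homotopy analysis for tensor PCA. *COLT*, 2017.

M. S. M. S. Annamalai. It's our loss: No privacy amplification for hidden state DP-SGD with non-convex loss. arXiv:2407.06496, 2024.

G. Ben Arous, R. Gheissari, and A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*, 2021.

D. Burkholder. Sharp inequalities for martingales and stochastic integrals. *Astérisque*, 157–158, 1988.

P. Chaudhari et al. Entropy-SGD: Biasing gradient descent into wide valleys. *ICLR*, 2017.

E. Chien and P. Li. Convergent privacy loss of noisy-SGD without convexity and smoothness. *ICLR*, 2025.

A. Damian, E. Nichani, R. Ge, and J. Lee. Smoothing the landscape boosts the signal for SGD. *NeurIPS*, 2023.

A. Damian, L. Pillaud-Vivien, J. Lee, and J. Bruna. Computational-statistical gaps in Gaussian single-index models. *COLT*, 2024.

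S. De et al. Unlocking high-accuracy differentially private image classification through scale. arXiv:2204.13650, 2022.

J. Dong, A. Roth, and W. Su. Gaussian differential privacy. *JRSS B*, 2022.

V. Feldman, I. Mironov, K. Talwar, and A. Thakurta. Privacy amplification by iteration. *FOCS*, 2018.

V. Feldman, T. Koren, and K. Talwar. Private stochastic convex optimization: Optimal rates in linear time. *STOC*, 2020.

S. Hopkins, T. Schramm, J. Shi, and D. Steurer. Fast spectral algorithms from sum-of-squares proofs. *STOC*, 2016.

P. Indri, T. Drucks, and T. Gärtner. Can stochastic weight averaging improve generalization in private learning? *ICLR Workshop on Trustworthy and Reliable Large-Scale Machine Learning Models*, 2023.

P. Izmailov et al. Averaging weights leads to wider optima and better generalization. *UAI*, 2018.

N. Joshi, H. Koubbi, T. Misiakiewicz, and N. Srebro. Learning single-index models via harmonic decomposition. *NeurIPS*, 2025.

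W. Kong and M. Ribero. Privacy of the last iterate in cyclically-sampled DP-SGD on nonconvex composite losses. arXiv:2407.05237, 2024.

I. Mironov. Rényi differential privacy. *CSF*, 2017.

A. Montanari and E. Richard. A statistical model for tensor PCA. *NeurIPS*, 2014.

G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics* 1206, 1986.

V. Shejwalkar et al. Recycling scraps: Improving private learning by leveraging intermediate checkpoints. arXiv:2210.01864, 2022.

W. Wang et al. DPlis: Boosting utility of differentially private deep learning via randomized smoothing. *PoPETs*, 2021.

S. Wei, A. Damian, and J. Lee. Improved high-dimensional estimation with Langevin dynamics and stochastic weight averaging. arXiv:2603.06028, 2026.

J. Ye and R. Shokri. Differentially private learning needs hidden state (or much faster convergence). *NeurIPS*, 2022.

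## A ADDITIONAL PRELIMINARIES AND PROOF OF THEOREM 1

### A.1 STANDARD INEQUALITIES

We write $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$ and denote Jacobians by $\nabla$. Let $Z$ be a standard Gaussian vector and $p\ge2$. We use three dimension-free facts about vector-valued functions.

**(F1)** If $\|\phi\|\le1$, then $x\mapsto\mathbb E\phi(x+\varsigma Z)$ is smooth and its Jacobian has Frobenius norm at most $1/\varsigma$. Indeed, its $j$th partial derivative is $\mathbb E[\phi(x+\varsigma Z)Z_j]/\varsigma$, and Bessel's inequality applies.

**(F2)** If $\Psi$ is smooth and $\|\nabla\Psi\|_F\le L$ everywhere, then $\|\Psi(Z)-\mathbb E\Psi(Z)\|_{L^p}\le K\sqrt p\,L$. This is the Maurey–Pisier inequality (Pisier, 1986) combined with $\|MZ\|_{L^p}\le\sqrt p\,\|M\|_F$.

**(F3)** Martingale differences in a Hilbert space satisfy $\|\sum_jX_j\|_{L^p}\le p\,(\sum_j\|X_j\|_{L^p}^2)^{1/2}$. This follows from the square function inequality of Burkholder (1988) and Minkowski's inequality.

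### A.2 PROOF OF THEOREM 1

The proof has four steps. We show that the chain forgets perturbations, bound the sensitivity of its mean, bound its fluctuations, and then hide those fluctuations behind later noise.

Translate so that $w=0$. Taking $K$ large, we may assume $\nu\le1/6$. We will use

$$\nu\sigma=C\sqrt{(1+a)/(1-a)}\ge C.\tag{2}$$

Extend the chain to all $t\le0$ with $g_t=0$ and independent noise, so that $\theta_0=-\alpha\sigma\sum_{t\le0}a^{-t}\xi_t$. This does not change its law. For every $t\le T$,

$$\theta_t=a\theta_{t-1}-\alpha g_t(\theta_{t-1})-\alpha\sigma\xi_t.$$

**Step 1: response to a perturbation.** Fix a measurable vector-valued $\phi$ with $\|\phi\|\le1$. For $j\le t$, let $\psi_{j,t}(x)$ be the expectation of $\phi(\theta_t)$ when the chain is started from $\theta_j\sim\mathcal N(x,\alpha^2\sigma^2I)$.

Let $\theta'$ be a chain with other fields $g'_l$ and the same law as $\theta$ at time $j$. Replacing the fields one step at a time gives

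$$\mathbb E\phi(\theta_t)-\mathbb E\phi(\theta'_t)=\sum_{l=j+1}^t\mathbb E\Big[\psi_{l,t}\big(a\theta'_{l-1}-\alpha g_l(\theta'_{l-1})\big)-\psi_{l,t}\big(a\theta'_{l-1}-\alpha g'_l(\theta'_{l-1})\big)\Big].\tag{3}$$

We claim that there are numbers $L_m$, independent of $\phi$ and of the data, with

$$\|\nabla\psi_{j,t}\|_F\le L_{t-j},\qquad \alpha C\sum_{m\ge0}L_m\le6\nu.\tag{4}$$

Take $g'=0$ and start both chains from $\mathcal N(x,\alpha^2\sigma^2I)$. Then $\theta'_{j+m}\sim\mathcal N(a^mx,\,r^2(1-a^{2m+2})I)$. By (F1), the expectation of any function of $\theta'_{j+m}$ bounded by one has a Jacobian in $x$ of Frobenius norm at most

$$\kappa_m=\frac{a^m}{r\sqrt{1-a^{2m+2}}}.$$

We argue by induction on $t-j$. The $l$th integrand in (3) is a function of $\theta'_{l-1}$ bounded by $\alpha CL_{t-l}$. The first part of (4) therefore holds with

$$L_m=\kappa_m+\alpha C\sum_{i=0}^{m-1}\kappa_iL_{m-1-i}.$$

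The AM–GM inequality gives $1-a^{2m+2}\ge(1-a^2)(m+1)a^m$. Since $(m+1)^{-1/2}\le2\binom{2m}m4^{-m}$,

$$\sum_m\kappa_m\le\frac1{r\sqrt{1-a^2}}\sum_m\frac{a^{m/2}}{\sqrt{m+1}}\le\frac2{r\sqrt{1-a^2}\sqrt{1-\sqrt a}}\le\frac3{r(1-a)}.$$

Hence $\alpha C\sum_m\kappa_m\le3\nu\le1/2$. Summing the recursion over any initial range of $m$ gives $\sum_mL_m\le2\sum_m\kappa_m$, which proves (4).

For chains started from $\gamma$ at time zero, (3) and (4) yield

$$\|\mathbb E\phi(\theta_t)-\mathbb E\phi(\theta'_t)\|\le\alpha\sum_{l=1}^tL_{t-l}\sup_x\|g_l(x)-g'_l(x)\|.\tag{5}$$

The case $g'=0$ gives

$$\|\mathbb E\phi(\theta_t)-\mathbb E_\gamma\phi\|\le6\nu.\tag{6}$$

**Step 2: sensitivity of the mean.** Unrolling the recursion gives

$$\bar\theta=N-\alpha\sum_{t=1}^Tu_tg_t(\theta_{t-1}),\qquad N=au_1\theta_0-\alpha\sigma\sum_{t=1}^Tu_t\xi_t\sim\mathcal N(0,\tau^2I).\tag{7}$$

Let primes refer to a dataset that differs in record $i$, so that $\|g_t-g'_t\|\le2Cp_{t,i}$. By (5) and (4),

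$$\sum_tu_t\big\|\mathbb Eg_t(\theta_{t-1})-\mathbb Eg_t(\theta'_{t-1})\big\|\le12\nu C\|u\|_\infty\sum_tp_{t,i}.$$

By (6) applied to the primed chain,

$$\big\|\mathbb E(g_t-g'_t)(\theta'_{t-1})\big\|\le p_{t,i}(2G+12\nu C).$$

Multiplying the second bound by $u_t$, summing over $t$ and adding the first proves (b).

**Step 3: fluctuations.** For $I\subseteq\{1,\dots,T\}$, let $u^I_t=u_t$ on $I$ and $u^I_t=0$ at all other integers. Define

$$E_I=\sum_tu^I_t\big(g_t(\theta_{t-1})-\mathbb Eg_t(\theta_{t-1})\big).$$

We show that

$$\|E_I\|_{L^p}\le Kp^{3/2}\nu\sigma\|u^I\|_2.\tag{8}$$

Let $\mathcal F_j$ be generated by $(\xi_l)_{l\le j}$. The tail field at $-\infty$ is trivial, so $E_I$ is the sum over $j<T$ of its Doob martingale differences $X_j$. By the Markov property, $X_j=h_j(\theta_j)-\mathbb E[h_j(\theta_j)\mid\mathcal F_{j-1}]$, where

$$h_j(x)=u^I_{j+1}g_{j+1}(x)+\Psi_j\big(ax-\alpha g_{j+1}(x)\big).$$

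Here $\Psi_j=C\sum_{t\ge j+2}u^I_t\,\psi_{j+1,t-1}$, with the $t$th term formed from $\phi=g_t/C$. By (4),

$$\|\nabla\Psi_j\|_F\le CA_j,\qquad A_j:=\sum_{t\ge j+2}u^I_tL_{t-j-2}.$$

It follows that $\|h_j(x)-\Psi_j(ax)\|\le Cu^I_{j+1}+\alpha C^2A_j$. Given $\mathcal F_{j-1}$, the vector $\theta_j$ is Gaussian with covariance $\alpha^2\sigma^2I$. Applying (F2) to $\Psi_j(a\theta_j)$ and using $C\le\sigma$, we obtain

$$\|X_j\|_{L^p}\le K\sqrt p\,C\big(u^I_{j+1}+\alpha\sigma A_j\big).$$

Young's convolution inequality and (4) give $\alpha C\|A\|_2\le6\nu\|u^I\|_2$. Now (F3) and (2) imply (8).

**Step 4: hiding the fluctuations.** The fluctuations depend on the noise $N$, so their smallness alone does not prove (a). Following the idea of amplification by iteration (Feldman et al., 2018), we mask each part with noise that is drawn later.

Let $V_t=\sum_{l=t}^Tu_l^2$. Partition $\{1,\dots,T\}$ into the consecutive intervals

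$$I_j=\{t:\ 2^{-j}V_1<V_t\le2^{1-j}V_1\},\qquad j=1,\dots,J.$$

Since $V_1\le T$ and $V_T\ge T^{-2}$, we can take $J\le1+3\log_2T$. Define

$$Y_j=\mathbb E\bar\theta+N-\alpha(E_{I_1}+\dots+E_{I_j}).$$

Then $Y_0\sim\mathcal N(\mathbb E\bar\theta,\tau^2I)$, and $Y_J=\bar\theta$ by (7).

If $I_j$ is empty, then $Y_j=Y_{j-1}$. Otherwise let $t=\max I_j$. The variables $E_{I_1},\dots,E_{I_j}$ are $\mathcal F_{t-1}$-measurable. Given $\mathcal F_{t-1}$, both $Y_{j-1}$ and $Y_j$ are therefore Gaussian with covariance $\alpha^2\sigma^2V_tI$, and their means differ by $\alpha E_{I_j}$. Moreover, $\|u^{I_j}\|_2^2\le2V_t$.

Set $\delta'=\delta/(6J)$ and $p=\log(1/\delta')\ge2$. By (8) and Markov's inequality,

$$\frac{\|E_{I_j}\|}{\sigma\sqrt{V_t}}\le K\nu p^{3/2}$$

outside an $\mathcal F_{t-1}$-measurable event of probability at most $\delta'$. The right side is at most one if the constant in the theorem is large enough. Equation (1) then gives $Y_{j-1}\approx_{K\nu p^2,\,2\delta'}Y_j$.

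Both $J$ and $p$ are $O(\log(T/\delta))$. Chaining the $J$ relations thus gives a total privacy parameter of at most $\epsilon_0\le1$ and an additive error of at most $2eJ\delta'\le\delta$. This proves (a).

Finally, we chain (a) on $D$, equation (1), and (a) on $D'$. The additive error is $(1+e^{\epsilon_0}+e^{\epsilon_0+\epsilon_\mu})\delta\le7e^{\epsilon_\mu}\delta$. ∎

### A.3 PROOF OF COROLLARY 1

The weights $u$ and the variance $\tau^2=r^2(a^2u_1^2+(1-a^2)\|u\|_2^2)$ are determined by $r,a,c,T$. Choose

$$\alpha=\frac{\tau}{s\|u\|_1},\qquad\lambda=\frac{1-a}\alpha,\qquad\sigma=\frac{r\sqrt{1-a^2}}\alpha.$$

We have $\|u\|_1\ge1$, $\|u\|_\infty\le c/(T(1-a))$ and $\tau^2\le2r^2\|u\|_\infty\|u\|_1$. Hence

$$\nu\le\frac Cs\sqrt{\frac{2c}{T(1-a)^3}},\qquad \mu\le\frac2{ns}\Big(G+\frac{12\nu Cc}{1-a}\Big).$$

For polynomially large $T$, Theorem 1 applied with $\delta/20$ has $\epsilon_0\le\epsilon/4$ and $\mu\le4G/(ns)$. The choice of $s$ then gives $\epsilon_\mu\le\epsilon/2$, which proves privacy.

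Put $Z=-N/\tau$ in (7). By (6) and (8), the remainder satisfies $\|e\|_{L^2}\le K\nu(C+s)$. This is at most $s$ for polynomially large $T$.

For the limit, apply Theorem 1(a) with $\delta=1/T$. Then $\epsilon_0\to0$, and (6) gives $\|\mathbb E\hat g-\bar g_D\|\le6\nu C\to0$. ∎

## B PROOFS FOR THE CASE STUDIES

### B.1 PROOF OF THEOREM 2

**Upper bound.** The gradient is $-y\,(x,\,B\,\mathrm{sgn}\,\theta^{(2)})$. Take $w=0$ and $C=\sqrt{1+B^2}$. For every $r$ we have $\bar g(x,y)=(-yx,0)$. Thus $G=1$, and $\bar g_D=-\theta^*$ on data from the population.

Apply Corollary 1. Its learning rate is proportional to $r$, so we can choose $r$ with $\alpha\|u\|_1=1$. Then $\bar\theta=-\hat g$ and $\mathbb E\|\bar\theta-\theta^*\|^2\le6s^2$.

**Lower bound.** Clipping multiplies every non-zero gradient by $\chi_t=\min\{1,C_t/\sqrt{1+B^2}\}$. Let $a_t=1-\alpha_t\lambda_t$ and $\pi_t=\prod_{j>t}a_j$, and let $r_0^2$ be the initial variance. Define

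$$U=\sum_t\pi_t\alpha_t\chi_t,\qquad U_i=\sum_t\pi_t\alpha_t\chi_tp_{t,i},\qquad V=\pi_0^2r_0^2+\sum_t\pi_t^2\alpha_t^2\sigma_t^2.$$

On data from the population, $\theta_T^{(1)}\sim\mathcal N(U\theta^{*(1)},V)$. The error is therefore at least $(1-U)^2+V$.

Since $\sum_iU_i=U$ for every realization of the batches, some index $i$ has $\mathbb P[U_i\ge U/n]\ge1/n$. Write $b_t=\theta_t^{(2)}$. On the all-blank dataset, $b_T\sim\mathcal N(0,V)$. On the adjacent dataset with $z_i=(1,1)$,

$$|b_t|\ge\mathrm{sgn}(b_{t-1})\,b_t=a_t|b_{t-1}|+B\alpha_t\chi_tp_{t,i}-\alpha_t\sigma_t\,\mathrm{sgn}(b_{t-1})\,\xi_t^{(2)}.$$

Given the batches, the variables $\mathrm{sgn}(b_{t-1})\xi^{(2)}_t$ are independent standard Gaussians, and are independent of $b_0$. Iterating and using $|b_0|\ge b_0$ shows that $|b_T|$ is at least $BU_i$ plus a centered Gaussian. Hence $\mathbb P[|b_T|\ge BU/n]\ge1/(2n)$.

Privacy forces this event to have probability at least $1/(4en)$ on the all-blank dataset. The Gaussian tail bound then gives

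$$V\ge\eta U^2,\qquad \eta=\frac{B^2}{2n^2\log(22n)}.$$

Finally, $(1-U)^2+\eta U^2\ge\eta/(1+\eta)\ge\frac12\min\{1,\eta\}$. ∎

### B.2 PROOF OF THEOREM 3

**Part (a).** Take $w=0$, $r=d^{-1/2}$, $a=1/2$, $c=1$ and $C=d^{2k}$. Wick's formula gives

$$\mathbb E_\gamma\nabla\ell(\theta,z)=-\omega\,\mathrm{Tr}\,z,\qquad\omega=(k-2)!!\;d^{-(k-1)/2}.$$

This is the partial trace statistic of Hopkins et al. (2016), whose connection to smoothing appears in Anandkumar et al. (2017).

Clipping changes a vector $x$ by at most $\|x\|^2/C$. On retained records it therefore changes the smoothed gradient by at most $K_kd^{-k}=o(\omega)$. We may thus take $G=4\omega\beta_0$ in Corollary 1.

The vector $\mathrm{Tr}\,W$ is centered Gaussian with covariance at most $d^{(k-1)/2}I$, so $\mathbb E\|\mathrm{Tr}\,W\|^2\le\beta_0^2$. By Gaussian concentration, a record is discarded with probability at most $2e^{-d/2}$. By Cauchy–Schwarz, discarding changes the average of the vectors $\mathrm{Tr}\,z_i=\beta\theta^*+\mathrm{Tr}\,W_i$ by $o(1)$ in expected norm. Consequently,

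$$\mathbb E\big\|-\hat g/\omega-\beta\theta^*\big\|\le\frac{\beta_0}{\sqrt n}+\frac{K\beta_0\sqrt{d\log(1/\delta)}}{n\epsilon}+o(1)\le\frac{\beta}{1000},$$

where $o(1)$ refers to $d\to\infty$. Since $\bar\theta$ is a positive multiple of $-\hat g$, Markov's inequality proves the claim.

**A comparison principle.** Let $P$ be the joint law of $\theta^*$, the data and the answers of a gradient perturbation algorithm. Let $Q$ be the law obtained by changing the mean of the $t$th answer by $\Delta_t$, in such a way that the answers become independent of $\theta^*$. The chain rule gives

$$\mathrm{KL}(Q\|P)=\sum_t\mathbb E_Q\frac{\|\Delta_t\|^2}{2\sigma_t^2}.\tag{9}$$

Under $Q$, the event $|\langle\hat\theta,\theta^*\rangle|\ge1/2$ has probability at most $4/d$. If it has probability at least $1/2$ under $P$ and $d\ge16$, Pinsker's inequality shows that (9) is at least $1/8$.

**Part (b).** We first analyze the algorithm without discarding. Let $Q$ answer the queries using $W_i$ in place of $z_i$. For $x\neq0$,

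$$\|\mathrm{clip}_C(x+x')-\mathrm{clip}_C(x)\|\le2C\|x'\|/\|x\|.$$

To see this, write $\mathrm{clip}_C(x)=Cx/\max\{C,\|x\|\}$ and note that the denominator is 1-Lipschitz.

Queries at $\theta_t=0$ contribute nothing to (9). For other queries let $\vartheta_t=\theta_t/\|\theta_t\|$, and let $\vartheta_t$ be a fixed unit vector when $\theta_t=0$. Homogeneity and Jensen's inequality give

$$\frac{\|\Delta_t\|^2}{C_t^2}\le4\beta^2\langle\theta^*,\vartheta_t\rangle^{2k-2}\cdot\frac1n\sum_i\|\nabla\ell(\vartheta_t,W_i)\|^{-2}.$$

Under $Q$, the vector $\theta^*$ is independent of the noise tensors and the answers jointly. Averaging over it bounds the power of the inner product by $K_kd^{-(k-1)}$.

For a fixed unit vector $\vartheta$, the gradient $\nabla\ell(\vartheta,W_i)$ is centered Gaussian with covariance $(I+(k-1)\vartheta\vartheta^\top)/k$. Therefore

$$\mathbb E\|\nabla\ell(\vartheta,W_i)\|^{-4}\le\frac{k^2}{(d-2)(d-4)}.$$

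To handle the dependence of $\vartheta_t$ on $W_i$, compare with the run in which $W_i$ is replaced by an independent copy. Given both datasets, the likelihood ratio of the two transcripts has second moment at most $e^{\mu_{\rm comp}^2}\le e$, by Rényi composition of order two (Mironov, 2017). Cauchy–Schwarz now gives $\mathbb E_Q\|\nabla\ell(\vartheta_t,W_i)\|^{-2}\le K_k/d$.

Hence (9) is at most $K_k\beta^2d^{-k}n^2\mu_{\rm comp}^2$, and the bound follows.

If records are discarded, we use the same $Q$. By Jensen's inequality and the bound on the discarding probability, $\mathbb E_Q\|\Delta_t\|^2/C_t^2$ is at most twice its previous bound plus $4e^{-d/2}$. The extra term is absorbed by $K_k\beta^2d^{-k}$. ∎

### B.3 PROOF OF THEOREM 4

**The algorithm.** Split the data into $R=\lceil\log_2d\rceil+10$ blocks of size $\lfloor n/R\rfloor$, and draw a uniform unit vector $\hat\theta$. Let $L=K\sqrt{\log(nd)}$. On each block:

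1. Set the gradient of a record to zero unless $|\langle\hat\theta,x\rangle|\le L$ and $\big|\|x\|^2-d\big|\le L^2\sqrt d$.
2. Run DP-SWA as in Corollary 1, with $w=d^{-1/4}\hat\theta$, $r=d^{-1/2}$, $a=1/2$, $c=1$, and with $G$ and $C$ as below.
3. Replace $\hat\theta$ by $(\bar\theta-w)/\|\bar\theta-w\|$.

The ratio $d^{1/4}$ between the smoothing radius and the norm of the anchor follows Damian et al. (2023).

**Privacy.** For a scalar standard Gaussian $Z$, the Hermite generating function gives

$$\sum_{j\ge0}\frac{t^j}{j!}\,\mathbb E\,\mathrm{He}_j(m+\varsigma Z)=\exp\big(tm+t^2(\varsigma^2-1)/2\big).$$

The smoothed unclipped gradient is therefore $-yH(x)x$, where

$$|H(x)|\le K_k\Big(|\langle w,x\rangle|+\sqrt{\big|\|x\|^2/d-1\big|}\Big)^{k-1}.\tag{10}$$

On retained records its norm is at most $G/2$, for some $G=\tilde O(\sqrt d\cdot d^{-(k-1)/4})$. On these records we also have $\mathbb E_\gamma\|\nabla\ell\|^2=\tilde O(d)$. A polynomially large $C$ thus makes the clipping bias at most $G/(2n)$.

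Each run is then $(\epsilon,\delta)$-DP by Corollary 1, whatever its anchor. Each record enters only one run, so the whole algorithm is $(\epsilon,\delta)$-DP.

**Accuracy.** Since $f$ is orthogonal to all polynomials of degree below $k$,

$$\mathbb E\big[y\,\mathrm{He}_{k-1}(\langle\theta,x\rangle)\,x\big]=f_k\langle\theta,\theta^*\rangle^{k-1}\theta^*\qquad\text{for all }\theta.$$

Condition on $\theta^*$ and on the earlier runs, and let $\rho=\langle\hat\theta,\theta^*\rangle$. The next estimate is the normalization of $-\hat g=S\theta^*+N'$, where

$$S=f_k\,d^{-(k-1)/2}\;\mathbb E(d^{1/4}\rho+Z)^{k-1}$$

and $N'$ collects all errors.

With probability at least $0.99$, no record is discarded in any run. By (10) and Hölder's inequality, $H(x)x$ has second moment at most $K_kd^{-(k-1)/2}$ in every unit direction. Combine this with Corollary 1, Chebyshev's inequality and a union bound over the runs. With probability at least $0.98$, every run satisfies

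$$|\langle N',\theta^*\rangle|\le\zeta,\qquad\|N'\|\le\sqrt d\,\zeta,\qquad\zeta=\tilde O\Big(d^{-(k-1)/4}\Big(\frac1{\sqrt n}+\frac{\sqrt d}{n\epsilon}\Big)\Big).$$

The assumption on $n$ ensures that $\zeta\le|f_k|\,d^{-(k-1)/2-1/4}/1000$.

The binomial expansion shows that $|\mathbb E(m+Z)^{k-1}|\ge\max\{|m|,|m|^{k-1}\}$ for all real $m$. Hence $|S|\ge1000\sqrt d\,\zeta|\rho|$. If $|\rho|\ge1/(100\sqrt d)$, the next absolute overlap is at least

$$\frac{|S|-\zeta}{|S|+\sqrt d\,\zeta}\ge\frac{900|\rho|}{1000|\rho|+1}\ge\min\{2|\rho|,1/2\}.$$

The initial overlap meets this condition with probability at least $0.98$. Thus $|\rho|\ge1/2$ before the last run. In that run $|S|\ge|f_k|2^{1-k}d^{-(k-1)/4}$, and the final error is at most $2\|N'\|/|S|$. This proves (a).

**Part (b).** We use a second-moment argument of the kind used for statistical queries, with the harmonic viewpoint of Joshi et al. (2025). Let $P_0$ be the law with Gaussian $x$ and an independent uniform label. The data law $P_\theta$ has density $1+yf(\langle\theta,x\rangle)$ with respect to $P_0$. Let $\bar P$ be the average of $P_\theta$ over the sphere.

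In (9), let $Q$ answer each query with mean $\mathbb E_{\bar P}q_t$. Under $Q$ the queries are independent of $\theta^*$ and of the data. Splitting $\Delta_t$ into its sampling error and its mean gives

$$\mathbb E_Q\frac{\|\Delta_t\|^2}{C_t^2}\le\frac1n+\Lambda.$$

Here $\Lambda$ is the squared norm of the operator $q\mapsto(\theta\mapsto\mathbb E_{P_\theta}q-\mathbb E_{\bar P}q)$ from $L^2(P_0)$ to $L^2$ of the sphere, applied to each coordinate of $q_t$. Equivalently, $\Lambda$ is the norm, on mean-zero functions of $\theta$, of the kernel

$$\mathbb E\big[f(\langle\theta,x\rangle)f(\langle\theta',x\rangle)\big]=\sum_{j\ge k}\frac{f_j^2}{j!}\langle\theta,\theta'\rangle^j,\qquad\sum_j\frac{f_j^2}{j!}\le1.$$

By the Funk–Hecke formula, the kernel $\langle\theta,\theta'\rangle^j$ annihilates spherical harmonics of degree $l$ unless $j-l$ is even and non-negative. In that case its eigenvalue is

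$$\frac{j!}{(j-l)!!\;d(d+2)\cdots(d+j+l-2)}\le j!\,d^{-(j+l)/2}.$$

Mean-zero functions involve only degrees $l\ge1$. The terms $j=k$ and $j=k+1$ therefore contribute at most $K_kd^{-\lceil(k+1)/2\rceil}$. The rest of the kernel is bounded pointwise by $|\langle\theta,\theta'\rangle|^{k+2}$, so its norm is at most $K_kd^{-(k+2)/2}$ by Schur's test.

Hence $\Lambda\le K_kd^{-\lceil(k+1)/2\rceil}$. The comparison principle requires $n^2\mu_{\rm comp}^2(1/n+\Lambda)\ge1$, which proves (b). ∎
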